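# Sharp Horizon Limits on the Bias of Replayed and Merged Deterministic Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy actor-critic algorithms estimate the *deterministic policy gradient* (DPG) on replayed states. Chen (2019) proposed to merge such estimates from a full buffer and an elite buffer, and bounded the bias by letting action errors accumulate linearly in time. This paper determines how far those bounds can be improved, for finite state spaces, unconstrained continuous actions, bounded Lipschitz rewards and an exact critic.

Suppose that the transition probabilities are Hölder smooth of order $p$ in the action, measured in total variation. We prove that a small action offset accumulates over $t$ steps at the worst-case rate $t^{1/p}$ for $1\le p<2$, $\sqrt{t\log t}$ for $p=2$, and $\sqrt t$ for every $p>2$. No mixing or likelihood-ratio assumption is needed. At effective horizon $H$, the worst-case DPG bias caused by a small offset $\Delta$ has order $H^{1+2/p}\Delta$, $H^2\Delta\log H$ and $H^2\Delta$ in the three cases. The earlier order $H^3\Delta$ is therefore tight only for $p=1$.

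For Gaussian behavioral policies with constant offsets and a common variance, we show that no rule for merging replay gradients improves the worst-case order of the first-order bias left by the best linear rule. We also determine the worst-case bias caused by keeping the best $\kappa$ of $n\ge2\kappa$ nearly on-policy trajectories.

## 1 Introduction

Many algorithms for *deep reinforcement learning* on *Markov decision processes* (MDPs) with continuous actions train a deterministic policy along its policy gradient [2, 3, 4]. They average the gradient of the critic over states drawn from an *experience replay buffer* (ERB). Those states were visited by other policies, so the estimate is biased even when the critic is exact.

Chen [1] estimates one DPG from the full ERB and another from an elite ERB that holds the $\kappa$ best trajectories. The two are merged by interpolation or by a two-step method. The analysis of the gradient bias represents each ERB by a behavioral policy and assumes that transition probabilities are Lipschitz in the action. Two policies whose actions differ by $\Delta$ then have state distributions within $O(t\Delta)$ at time $t$ [1, Lemma 2]. For rewards in $[0,1]$ and effective horizon $H$, this gives a gradient bias of $O(H^3\Delta)$ [1, Proposition 4]. The true gradient is $O(H^2)$, so the guarantee is informative only when $\Delta$ is below the order $1/H$.

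We ask two questions. (Q1) What is the true worst-case bias of a replay DPG, and does it shrink when the transitions are smoother? (Q2) How much of this bias can merging remove, and how much does elite selection add? Throughout, the state space is finite but arbitrarily large, actions are unconstrained, rewards are bounded and Lipschitz, and the critic is exact.

For Q1, we prove matching upper and lower bounds for every order of smoothness $p\ge1$ and all sufficiently close behavioral policies (Propositions 1 and 2). Under the assumption of [1], the bounds of [1] are tight on an MDP with four states. Any additional smoothness improves the exponent of the horizon. The reason is that a small probability with a large and slowly varying derivative would become negative at a nearby action. The exponent stops improving at $p=2$, where an extra logarithm is necessary. For $p>2$, the tolerable offset grows from order $1/H$ to order $1/\sqrt H$.

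For Q2, we show that when $p>1$ the first-order bias of a linear merge depends only on the merged action offset, so that errors of different buffers can cancel. For Gaussian behavioral policies with constant offsets and a common variance, no merging rule improves the order of this term (Proposition 3). Elite selection adds a bias that is present even when the offset is zero. For $p>2$, keeping $\kappa$ of $n\ge2\kappa$ on-policy trajectories has worst-case bias of order $\min\{H^{3/2}\sqrt{\log(n/\kappa)},H^2\}$. Proposition 4 gives the order for every $p$.

## 2 Related Work

Bias bounds for interpolated gradients of stochastic policies appear in [5], and [1] develops their counterparts for deterministic policies. Saxena et al. [6] bound the off-policy DPG error for average rewards under Lipschitz transitions and geometric mixing. Lobel and Parr [7] give the optimal simulation lemma when only the one-step total variation error is known. To first order in that error, their drift is linear in time. Our upper bounds pass this barrier because both kernels belong to one smooth family. Maran et al. [8] study MDPs that are Lipschitz in Wasserstein distance. That class includes deterministic dynamics and is not covered here.

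Square-root accumulation is known when a stronger divergence is controlled by assumption. Examples include Gaussian transition noise [9] and bounded one-step KL-divergence [10]. Yuan et al. [11] obtain related horizon savings for stochastic policies whose scores have bounded second moments. We assume only smoothness in total variation, under which the KL-divergence can be infinite and, for $p\le2$, the Fisher information can be arbitrarily large. To our knowledge, the resulting rates and their lower bounds are new.

It is well known that high returns can be due to lucky transitions [12]. Russo [13] analyzes the policy obtained by imitating successful trajectories. Proposition 4 instead quantifies the effect of selection on the states used by the DPG.

Several tools in our proofs are classical. Bounding a derivative through nonnegativity goes back to Glaeser [14], and Bobkov [15] bounds the Fisher information of a density by total variation and Sobolev norms. The three rates parallel those for estimating the location of a singular density [16]. We also use the total variance argument for MDPs [17], the Kato norm and Khas'minskii's lemma [18], and a standard bound on selection bias [19]. We prove the forms of these tools that we need.

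## 3 Preliminaries

### 3.1 Markov Decision Process and Replay Gradients

An MDP has a finite state space $\mathbb S$, action space $\mathbb R^m$ and initial distribution $\rho_0$. The next-state distribution $P(s,a)$ and the reward $r(s,a)\in[0,1]$ are continuously differentiable in $a$, with $\|\nabla_a r\|\le1$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

The deterministic policy $\pi=\pi_\theta$ is continuously differentiable in $\theta$, and $\nabla_\theta\pi_\theta(s)$ has operator norm at most 1. Its expected discounted return is $J$, and its exact value functions are $V$ and $Q$. Put
$$
\psi(s)=\nabla_\theta\pi_\theta(s)\,\nabla_aQ(s,a)\big|_{a=\pi_\theta(s)}.
$$
For a stationary stochastic policy $\beta$, let $\rho_t^\beta$ be the state distribution at time $t$, starting from $\rho_0$. The *replay DPG* of $\beta$ is
$$
G_\beta(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_{s\sim\rho_t^\beta}[\psi(s)]. \tag{1}
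$$
This is the quantity analyzed in [1, Appendix C]. Differentiating the Bellman equation gives the DPG theorem $\nabla J=G_\pi$ [2].

The *offset* of $\beta$ is $b(s)=\mathbb E_{a\sim\beta(s)}[a]-\pi(s)$. For $0\le\Delta\le\sigma\le1$, we call $\beta$ *$(\Delta,\sigma)$-close* to $\pi$ if, in every state,
$$
\|b(s)\|\le\Delta,\qquad \mathbb E_{a\sim\beta(s)}\|a-\pi(s)\|^2\le\sigma^2.
$$
A deterministic $\beta$ corresponds to $\sigma=\Delta$. Zero-mean exploration noise corresponds to $\Delta=0$.

### 3.2 Smooth State Transitions

Consider the curves $\mu(y)=P(s,a+ye)$, $y\in\mathbb R$, for all states $s$, actions $a$ and unit vectors $e$. The MDP is *1-smooth* if $\|\mu'\|_1\le1$ for all these curves. For $p>1$, put $d=\lceil p\rceil-1$. The MDP is *$p$-smooth* if
$$
\|\mu^{(j)}\|_1\le1\quad(1\le j\le d),\qquad \|\mu^{(d)}(y)-\mu^{(d)}(y')\|_1\le|y-y'|^{p-d}. \tag{2}
$$
Other constants can be accommodated by rescaling the actions. For differentiable transitions, the assumption of [1] implies 1-smoothness after such a rescaling.

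Let $q=\min\{p,2\}$. For $0<h\le1$, define the increasing function
$$
\omega(h)=\begin{cases}h^p,&1\le p<2,\\ h^2\log(e/h),&p=2,\\ h^2,&p>2.\end{cases}
$$
The *accumulation rate* $\Lambda(t)$, for $t\ge1$, is defined by $\omega(1/\Lambda(t))=1/t$. Thus
$$
\Lambda(t)=t^{1/p}\ \ (p<2),\qquad \Lambda(t)\asymp\sqrt{t\log(et)}\ \ (p=2),\qquad \Lambda(t)=\sqrt t\ \ (p>2).
$$
We abbreviate $\Lambda=\Lambda(H)$. Constants $c$ and $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$.

## 4 Sharp Bounds on the Bias of Deterministic Policy Gradient

This section treats one replay DPG first, then merged DPGs, and finally elite DPGs. Suprema range over all $p$-smooth MDPs and all policies satisfying the stated conditions.

### 4.1 Estimate the Gradient from One Buffer

The first result gives the worst-case drift of the state distribution. See Appendix B for the proof.

**Proposition 1.** *For every integer $t\ge1$, over behavioral policies that are $(\Delta,\sigma)$-close to $\pi$,*
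$$
\sup D_{TV}(\rho_t^\pi,\rho_t^\beta)\asymp\min\{1,\ \Lambda(t)\Delta+t\sigma^q\}.
$$

For a deterministic $\beta$, the right-hand side has order $\min\{1,\Lambda(t)\Delta\}$, because $t\le\Lambda(t)^q$. Zero-mean noise accumulates linearly in time for every $p$, but it enters only through $\sigma^q$.

Inserting Proposition 1 into the argument of [1] does not give the sharp gradient bias when $p>1$. That argument uses $\max_s\|\psi(s)\|$, which can have order $H$ however smooth the MDP is. A second saving comes from the fact that a trajectory cannot spend long, on average, in states where $\psi$ is so large. Appendix C combines the two savings to prove the following.

**Proposition 2.** *The largest possible gradient satisfies $\sup\|\nabla J\|\asymp H\Lambda$. There is a constant $c_p\in(0,1]$ such that, whenever*
$$
\Lambda\Delta+H\sigma^q\le c_p, \tag{3}
$$
*the worst-case bias over $(\Delta,\sigma)$-close behavioral policies is*
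$$
\sup\|G_\beta-\nabla J\|\asymp H\Lambda\,(\Lambda\Delta+H\sigma^q).
$$

The worst-case bias is nondecreasing in $\Delta$ and $\sigma$. Outside the range (3), it is therefore at least of the order of the largest possible gradient. Table 1 lists the rates.

| Smoothness | Largest gradient | Bias from offset | Bias from noise |
|---|---|---|---|
| $1\le p<2$ | $H^{1+1/p}$ | $H^{1+2/p}\Delta$ | $H^{2+1/p}\sigma^p$ |
| $p=2$ | $H^{3/2}\sqrt{\log H}$ | $H^2\Delta\log H$ | $H^{5/2}\sigma^2\sqrt{\log H}$ |
| $p>2$ | $H^{3/2}$ | $H^2\Delta$ | $H^{5/2}\sigma^2$ |

*Table 1: Worst-case orders. The bias columns assume (3).*

For $p=1$, the examples have at most four states and scalar actions. They consequently satisfy the entrywise assumption of [1], namely that each transition probability is Lipschitz with constant $O(1/|\mathbb S|)$. The dependence on $\Delta$ and on the horizon in [1, Lemma 2 and Proposition 4] thus cannot be improved under that assumption.

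The improvement for $p>1$ needs room to perturb an action in both directions. If actions are confined to $[0,1]$ and a state is left forever with probability $a$, then the policies $0$ and $\Delta$ separate at the linear rate, although the kernel is analytic.

### 4.2 Merge Gradients from Several Buffers

Let $\beta_1,\dots,\beta_k$ represent $k$ buffers. A *merging rule* is any map that returns an estimate of $\nabla J$ from the functions $\theta\mapsto G_{\beta_j}(\theta)$. It may also use the policies and the transition probabilities. Interpolation merging and two-step merging are examples, with or without the regularizer of [1]. Methods that reweight $\psi$ state by state, such as [20], are not merging rules in this sense. The next result is proved in Appendix D.

**Proposition 3.**

*(a) Let $\beta_j$ have offset $b_j$ and be $(\Delta_j,\sigma_j)$-close to $\pi$, with each pair satisfying (3). For real weights with $\sum_jw_j=1$,*
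$$
\Big\|\sum_jw_jG_{\beta_j}-\nabla J\Big\|\lesssim H\Lambda\Big(\Lambda\max_s\Big\|\sum_jw_jb_j(s)\Big\|+\sum_j|w_j|\big(H\sigma_j^q+\Lambda^2\Delta_j^2\big)\Big). \tag{4}
$$

*(b) Fix any $b_1,\dots,b_k\in\mathbb R^m$ and $\sigma_a\ge0$, and let $\beta_j$ play $\mathcal N(b_j,\sigma_a^2I)$ in every state. Put*
$$
\Delta_*=\min_{\sum_jw_j=1}\Big\|\sum_jw_jb_j\Big\|,
$$
*and assume $\Lambda\Delta_*\le1$ and $H\sigma_a^p\le1$. There are a $p$-smooth MDP and a policy class with $\pi_0\equiv0$ such that $G_{\beta_j}(\theta)=0$ for all $j$ and all $\theta$, while at $\theta=0$*
$$
\|\nabla J\|\gtrsim H\Lambda\big(\Lambda\Delta_*+H(\sigma_a/k)^p\big). \tag{5}
$$
*Every merging rule has worst-case error at least of this order.*

The bound in [1] for interpolation with weight $\upsilon$ involves $(1-\upsilon)\Delta_1+\upsilon\Delta_2$. In (4), the norm is taken after the offsets are combined. For $p>1$, opposite offsets therefore cancel to first order.

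Part (b) shows that the remaining first-order term cannot be removed, whatever the constant offsets are. For $p<2$, the second term is sharp as well in the following sense. Suppose that the offsets are $O(\sigma_a)$, and that $k$, $m$ and the minimizing weights are bounded. Since $\Lambda^2\Delta_j^2\le H\sigma_j^p$ under (3), the bounds (4) and (5) then agree up to a constant factor. In that regime, neither two-step merging nor any other rule improves the worst-case order of the bias of linear merging. For $p\ge2$, we do not determine the optimal higher-order term.

### 4.3 Select Elite Trajectories

So far each buffer has been represented by a policy, as in [1]. An elite ERB need not have such a representation, because selection also favors lucky transitions. Suppose that $\kappa$ of $n$ trajectories are selected. The expected elite DPG, without the regularizer, is
$$
G^e=\mathbb E\Big[\frac1\kappa\sum_{\text{selected trajectories}}\ \sum_{t\ge0}\gamma^t\psi(s_t)\Big].
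$$
Appendix E proves the following.

**Proposition 4.** *Fix $\pi$, let $n\ge2\kappa$, and put $\ell=\min\{H,\log(en/\kappa)\}$. Suppose that each trajectory is generated by a $(\Delta,\sigma)$-close policy and that (3) holds. Then, for every selection rule,*
$$
\|G^e-\nabla J\|\lesssim H\,\ell\,\Lambda(H/\ell).
$$
*This order is attained on a $p$-smooth MDP with a fixed initial state, by drawing $n$ independent trajectories from $\pi$ itself and keeping the $\kappa$ with the highest discounted returns.*

For $p\ne2$, the rate equals $H^{1+1/q}\ell^{1-1/q}$. In the examples, the critic is exact, every elite action agrees with $\pi$, and the initial distribution is unchanged. Every term in the bound of [1, Proposition 4] would then be zero. Hence that bound depends essentially on representing the elite ERB by a policy. Interpolating $G^e$ with an unbiased gradient only multiplies this bias by the weight $\upsilon$.

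## 5 Worst-Case Examples

The lower bounds are built on one family of kernels with scalar actions, which we call *wheels*. A state is a complex root of unity $x$, and a transition rotates it to $xe^{\mathrm iZ}$. The action tilts the distribution of the angle $Z$.

Fix a time scale $\tau\ge1$. Let $j_0=\lfloor\log_2\Lambda(\tau)\rfloor$, $h=2^{-j_0}$ and $h_j=2^jh$. Let $z_0$ be a right angle and $z_j=2^{-j}z_0$. Fix a smooth odd function $\phi$ with $|\phi|\le2$ that equals $y$ on $[-1,1]$ and is constant on $[2,\infty)$. For a small constant $c>0$, set
$$
\Pr(Z=\pm z_j\mid a)=c\,h_j^q\big(2\pm\phi(a/h_j)\big),\qquad j\in\mathcal J, \tag{6}
$$
and let $Z=0$ otherwise. The index set is
$$
\mathcal J=\{0\}\ \ (p<2),\qquad \mathcal J=\{0,\dots,j_0\}\ \ (p=2),\qquad \mathcal J=\{j_0\}\ \ (p>2).
$$
The state space is the finite group generated by these rotations. It always contains $\pm1$ and $\pm\mathrm i$, and for $p<2$ it contains nothing else.

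The three index sets explain the three rates. For $p<2$, the worst case consists of rare large jumps whose direction is very sensitive to the action. For $p>2$, it consists of frequent small jumps. At $p=2$, all scales contribute equally. Their second derivatives are supported on different ranges of actions, so they can all be used at once, which produces the logarithm.

## 6 Conclusion

For finite MDPs with unconstrained actions and an exact critic, we determined the worst-case bias of replay DPGs from nearby policies at every order of smoothness. The linear accumulation in [1] is tight for Lipschitz transitions. It improves to square-root accumulation for smoother transitions, and no further. For Gaussian policies with constant offsets and a common variance, linear merging already has the best worst-case order of first-order bias. Elite selection adds a bias that closeness of actions does not remove. The optimal higher-order term for merging when $p\ge2$ remains open.

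## Appendix A

This appendix proves three lemmas used in the remaining appendices. Let $P$ and $P_\beta$ be the transition matrices of $\pi$ and $\beta$. For $u:\mathbb S\to\mathbb R$ and $b:\mathbb S\to\mathbb R^m$, define
$$
\Gamma u=P(u^2)-(Pu)^2,\qquad (D_bu)(s)=\big\langle b(s),\nabla_a[P(s,a)u]_{a=\pi(s)}\big\rangle.
$$
Thus $\Gamma u(s)$ is the variance of $u$ at the next state, and $D_b$ is linear in $b$. Write $\|b\|_\infty=\max_s\|b(s)\|$.

Every curve in Section 3.2 satisfies
$$
\|\mu(y)-\mu(0)-y\mu'(0)\|_1\le2|y|^q. \tag{7}
$$
Average (7) over the action of a $(\Delta,\sigma)$-close policy with offset $b$. Since $q\le2$, Jensen's inequality gives
$$
P_\beta-P=D_b+R_\beta,\qquad \|R_\beta u\|_\infty\le2\sigma^q\|u\|_\infty. \tag{8}
$$

**Lemma 1.** *If $|u|\le1$ and $t\ge1$, then in every state*
$$
|D_bu|\lesssim\|b\|_\infty\,\Lambda(t)\,(\Gamma u+1/t).
$$

**Proof:** Fix a state and a unit direction, and take the corresponding curve through $a=\pi(s)$. Write $\mu=\mu(0)$, $\nu=\mu'(0)$ and $h=1/\Lambda(t)$. We must show
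$$
|\nu u|\lesssim\big(\mathrm{Var}_\mu(u)+\omega(h)\big)/h. \tag{9}
$$
For $p=1$ this follows from $|\nu u|\le1=\omega(h)/h$. Assume $p>1$.

The entries of $\nu$ sum to zero, so $\nu u=\sum_x\nu_x(u_x-\mu u)$. Nonnegativity of the curve implies that $\nu_x=0$ whenever $\mu_x=0$. The support of $\nu$ is therefore partitioned by the sets
$$
S_{-1}=\{x:\mu_x\ge|\nu_x|>0\},\qquad S_j=\{x:2^{-j-1}|\nu_x|\le\mu_x<2^{-j}|\nu_x|\}\quad(j\ge0).
$$
Put $n_j=\sum_{S_j}|\nu_x|$ and $I_j=\sum_{S_j}\nu_x^2/\mu_x$. Then $I_j\le2^{j+1}n_j$, and in particular $I_{-1}\le1$.

Let $E(y)=\mu(y)-\mu-y\nu$. Take $j\ge0$, $x\in S_j$ and $y=2^{1-j}$. Since $\mu_x(y)$ and $\mu_x(-y)$ are both nonnegative,
$$
2^{-j}|\nu_x|\le y|\nu_x|-\mu_x\le|E_x(y)|+|E_x(-y)|. \tag{10}
$$

Suppose $1<p\le2$. Summing (10) over $S_j$ and using (7) gives $n_j\le16\cdot2^{-j(p-1)}$. With $j_1=\lfloor\log_2(1/h)\rfloor$, it follows that
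$$
\sum_{j<j_1}I_j\le1+32\sum_{0\le j<j_1}2^{j(2-p)}\lesssim\frac{\omega(h)}{h^2},\qquad \sum_{j\ge j_1}n_j\lesssim h^{p-1}\le\frac{\omega(h)}h.
$$
Apply the Cauchy–Schwarz inequality on the sets with $j<j_1$, and use $|u_x-\mu u|\le2$ on the others. We obtain
$$
|\nu u|\lesssim\frac{\sqrt{\omega(h)\mathrm{Var}_\mu(u)}+\omega(h)}h,
$$
which implies (9).

Suppose $p>2$. A $p$-smooth MDP with $p>3$ is 3-smooth, so we may assume $p\le3$. Then $\|E(\pm y)-y^2\mu''(0)/2\|_1\le y^p$. Summing (10) over $S_j$ now gives
$$
I_j\le8\sum_{x\in S_j}|\mu_x''(0)|+32\cdot2^{-j(p-2)}.
$$
The sets $S_j$ are disjoint and $\|\mu''(0)\|_1\le1$, so $\sum_jI_j\lesssim1$. The Cauchy–Schwarz inequality gives $|\nu u|\lesssim\sqrt{\mathrm{Var}_\mu(u)}\le(\mathrm{Var}_\mu(u)+h^2)/h$, which is (9). $\square$

Next define
$$
N=\sum_{t\ge0}\gamma^tP^t,\qquad \|f\|_*=\max_s\,(N|f|)(s).
$$
This norm is monotone in $|f|$, and the constant function 1 has norm $H$. We also write $\|\cdot\|_*$ for the induced operator norm.

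**Lemma 2.** *Let $v=V/H$.*

*(i) If $\|f\|_*\le1$, then $|Nf|\le1$ and $\|\Gamma(Nf)\|_*\le8$. In particular, $\|\Gamma v\|_*\le8$.*

*(ii) $\|D_bN\|_*\lesssim\Lambda\|b\|_\infty$ and $\|R_\beta N\|_*\le2H\sigma^q$.*

*(iii) For every $t\ge1$,*
$$
\|\psi(s)\|\le1+CH\Lambda(t)\big(\Gamma v(s)+1/t\big). \tag{11}
$$
*The function $s\mapsto\|\psi(s)\|$ has $\|\cdot\|_*$-norm $O(H\Lambda)$.*

**Proof:** Put $u=Nf$. Then $|u|\le N|f|\le1$ and $\gamma Pu=u-f$. Hence
$$
\gamma^2\Gamma u=\gamma^2P(u^2)-(u-f)^2\le\gamma P(u^2)-u^2+2|f|.
$$
Apply the nonnegative matrix $N=(I-\gamma P)^{-1}$ to obtain $\gamma^2N\Gamma u\le-u^2+2\le2$. Since $\gamma\ge1/2$, this gives $\|\Gamma u\|_*\le8$. Taking $f(s)=r(s,\pi(s))/H$ gives $u=v$, which completes (i).

Lemma 1 with $t=H$, together with (i), gives $\|D_bNf\|_*\lesssim\|b\|_\infty\Lambda(8+1)$. The bound on $R_\beta N$ follows from (8). This gives (ii).

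Finally, $\nabla_aQ(s,a)=\nabla_ar(s,a)+\gamma H\nabla_a[P(s,a)v]$, so Lemma 1 gives (11). Taking $t=H$ and using (i) gives the last claim. $\square$

For the examples we use a scaling fact. Suppose that $g$ has derivatives of orders $1,\dots,\lceil p\rceil$ bounded by a constant, and that $0<h\le1$. Then $a\mapsto c\,h^pg(a/h)$ satisfies the smoothness bounds of Section 3.2 with constants $O(c)$. Indeed, its $j$-th derivative is $O(ch^{p-j})$, and for $p>1$ we have $\min\{h^{p-d},h^{p-d-1}|a-a'|\}\le|a-a'|^{p-d}$.

**Lemma 3.** *For a sufficiently small $c$ depending only on $p$, the wheel with time scale $\tau$ satisfies the smoothness bounds with constant $1/2$, and $\Pr(Z=0\mid a)\ge1/2$. Moreover,*
$$
\mathbb E[e^{\mathrm iZ}\mid a]=1-A+\mathrm iB(a),
$$
*where $B$ is odd, $B(a)=B_0a$ for $|a|\le1/\Lambda(\tau)$, and*
$$
0\le A\le\frac1{2\tau},\qquad \frac{\Lambda(\tau)}\tau\lesssim B_0\le\frac{\Lambda(\tau)}{2\tau}.
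$$
*At $a=0$, the angle $Z$ is symmetric and $\mathbb EZ^2\le1/\tau$.*

**Proof:** The probabilities in (6) are nonnegative, and their sum is $4c\sum_{\mathcal J}h_j^q\le6c$.

For $p\ne2$, there is one index $j$, and $h_j^q=h_j^p$. Smoothness then follows from the scaling fact. For $p=2$, the first derivative has norm $O(c\sum_jh_j)=O(c)$. The second derivative of the $j$-th term is $O(c)$ and vanishes unless $h_j<|a|<2h_j$. These ranges are disjoint, so the whole second derivative has norm $O(c)$.

From (6),
$$
A=4c\sum_{\mathcal J}h_j^q(1-\cos z_j),\qquad B(a)=2c\sum_{\mathcal J}h_j^q\,\phi(a/h_j)\sin z_j.
$$
The function $B$ is odd, and it is linear for $|a|\le h$, where $1/\Lambda(\tau)\le h<2/\Lambda(\tau)$. In all three cases, $z_j\asymp h/h_j$ and $h^2\sum_{\mathcal J}h_j^{q-2}\asymp\omega(h)\asymp1/\tau$. Hence $A$ and $\mathbb EZ^2$ have order $c/\tau$, and $B_0$ has order $c\Lambda(\tau)/\tau$, with constants independent of $c$. Choosing $c$ small gives all the claims. $\square$

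## Appendix B

This appendix proves Proposition 1.

**Proof:** *Upper bound.* Put $\varepsilon=\Lambda(t)\Delta+t\sigma^q$. Fix $U\subseteq\mathbb S$, and let
$$
u_j=P^{t-j}1_U,\qquad W=\sum_{j<t}\rho_j^\beta\,\Gamma u_{j+1}.
$$
Since $u_j=Pu_{j+1}$, telescoping gives
$$
\rho_t^\beta(U)-\rho_t^\pi(U)=\sum_{j<t}\rho_j^\beta(P_\beta-P)u_{j+1},
$$
$$
\rho_t^\beta(u_t^2)-\rho_0(u_0^2)=W+\sum_{j<t}\rho_j^\beta(P_\beta-P)(u_{j+1}^2).
$$
Squaring is 2-Lipschitz on $[0,1]$, so $\Gamma(u_j^2)\le4\Gamma u_j$. By (8) and Lemma 1, each of the two sums containing $P_\beta-P$ has absolute value at most $C\varepsilon(W+1)$.

The second identity therefore gives $W\le1+C\varepsilon(W+1)$. If $C\varepsilon\le1/2$, then $W\le3$, and the first identity gives $D_{TV}\le4C\varepsilon$. Otherwise the bound follows from $D_{TV}\le1$.

*Lower bound from the offset.* Use the wheel with $\tau=t$, started at 1. Let $\pi\equiv0$ and $\beta\equiv\delta=\min\{\Delta,1/\Lambda(t)\}$. Under $\pi$, the mean of $x_t$ is real. Under $\beta$, it equals $(1-A+\mathrm iB_0\delta)^t$. This number has modulus at least $(1-A)^t\ge1/2$. Its argument is $t\arctan(B_0\delta/(1-A))$, which is at most 1 and has order $\Lambda(t)\delta$. Testing with $\mathrm{Im}\,x$ gives $D_{TV}\gtrsim\min\{1,\Lambda(t)\Delta\}$.

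*Lower bound from the noise.* For $\sigma>0$, define
$$
\chi(a)=\begin{cases}c\,\sigma^p\,(1-\cos(a/\sigma)),&p\le2,\\ c\,(1-\cos a),&p>2.\end{cases} \tag{12}
$$
Then $\chi(0)=\chi'(0)=0$, and $\chi$ has smoothness constants $O(c)$. Its mean $\bar\chi$ under $\mathcal N(0,\sigma^2)$ has order $\sigma^q$.

Take two states, and let the first move to the absorbing second state with probability $\chi(a)$. For $\pi\equiv0$ and $\beta=\mathcal N(0,\sigma^2)$, we get $D_{TV}=1-(1-\bar\chi)^t\asymp\min\{1,t\sigma^q\}$.

Both behavioral policies are $(\Delta,\sigma)$-close to $\pi$. The larger of the two lower bounds has the required order. $\square$

## Appendix C

This appendix proves Proposition 2.

**Proof:** *Upper bounds.* Let $N_\beta=(I-\gamma P_\beta)^{-1}$ and $T_\beta=\gamma(P_\beta-P)N$. By (8) and Lemma 2(ii),
$$
\|T_\beta\|_*\lesssim\Lambda\Delta+H\sigma^q.
$$
Choose $c_p\le1$ so that (3) implies $\|T_\beta\|_*\le1/2$. Since $I-\gamma P_\beta=(I-T_\beta)(I-\gamma P)$, we have
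$$
N_\beta=N(I-T_\beta)^{-1},\qquad \|(I-T_\beta)^{-1}\|_*\le2. \tag{13}
$$
Let $f$ be the component of $\psi$ along any unit vector in parameter space. Lemma 2(iii) gives $\|f\|_*\lesssim H\Lambda$. The corresponding component of $\nabla J$ is $\rho_0Nf$, which is at most $\|f\|_*$ in absolute value. The component of the bias satisfies
$$
|\rho_0(N_\beta-N)f|=|\rho_0NT_\beta(I-T_\beta)^{-1}f|\le2\|T_\beta\|_*\|f\|_*.
$$
Both upper bounds follow.

*Lower bounds.* Use the wheel with $\tau=H$, started at 1. Let $\pi_\theta\equiv\theta$ and $r(x)=(1+\mathrm{Re}(\zeta x))/2$, where $|\zeta|=1$. Put $K=1-\gamma+\gamma A$, so that $1/H\le K\le3/(2H)$. At $\theta=0$, Lemma 3 gives
$$
V(x)=\frac H2+\frac{\mathrm{Re}(\zeta x)}{2K},\qquad \psi(x)=\frac{\gamma B_0}{2K}\,\mathrm{Re}(\mathrm i\zeta x). \tag{14}
$$
If $\mathbb E[x_{t+1}\mid x_t]=\lambda x_t$ under $\beta$, then
$$
G_\beta=\frac{\gamma B_0}{2K}\,\mathrm{Re}\frac{\mathrm i\zeta}{1-\gamma\lambda}. \tag{15}
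$$

First take $\zeta=-\mathrm i$, so that $r(x)=(1+\mathrm{Im}\,x)/2$. We call this MDP the *scoring wheel*. Putting $\lambda=1-A$ in (15) gives $\nabla J=\gamma B_0/(2K^2)\asymp H\Lambda$.

Next take $\zeta=1$ and $\beta\equiv\Delta$. Then $\nabla J=0$. By (3), $\lambda=1-A+\mathrm iB_0\Delta$ and $B_0\Delta\le K$. Hence
$$
|G_\beta|=\frac{\gamma^2B_0^2\Delta}{2K(K^2+\gamma^2B_0^2\Delta^2)}\asymp H\Lambda^2\Delta.
$$

Finally, modify the scoring wheel by moving probability $\chi(a)$ from the transition $x\to x$ to the transition $x\to-x$. For small $c$ in (12), Lemma 3 shows that this is a valid $p$-smooth kernel. Since $\chi(0)=\chi'(0)=0$, formula (14) is unchanged. For $\beta=\mathcal N(0,\sigma^2)$, the oddness of $B$ gives $\lambda=1-A-2\bar\chi$. By (3), $\bar\chi\lesssim K$. Therefore
$$
|G_\beta-\nabla J|=\frac{\gamma B_0}{2K}\Big(\frac1K-\frac1{K+2\gamma\bar\chi}\Big)\asymp H^2\Lambda\sigma^q.
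$$
The larger of the last two biases has the required order. $\square$

## Appendix D

This appendix proves Proposition 3.

**Proof of (a):** Write $T_j=T_{\beta_j}$. By (13) and $\sum_jw_j=1$,
$$
\sum_jw_jN_{\beta_j}-N=N\Big(\sum_jw_jT_j+\sum_jw_jT_j^2(I-T_j)^{-1}\Big).
$$
With $\bar b=\sum_jw_jb_j$, equation (8) gives $\sum_jw_jT_j=\gamma D_{\bar b}N+\gamma\sum_jw_jR_{\beta_j}N$. By Lemma 2(ii), this operator has norm $O(\Lambda\|\bar b\|_\infty+\sum_j|w_j|H\sigma_j^q)$. Under (3), we also have $\|T_j\|_*^2\lesssim\Lambda^2\Delta_j^2+H\sigma_j^q$. Applying these bounds to the components of $\psi$, as in Appendix C, gives (4). $\square$

**Proof of (b):** Each example starts in a *waiting stage* with reward $1/2$. At a random time $t_0$, it enters the scoring wheel at a state $\xi\in\{-1,1\}$ and stays on that wheel forever. The scoring wheel is driven by the first coordinate $a_1$ of the action. The policy $\pi_\theta$ plays $0$ in the waiting stage and $(\theta,0,\dots,0)$ on the scoring wheel.

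For every $\theta$, the function $\psi$ vanishes in the waiting stage. On the scoring wheel, the transitions commute with $x\mapsto-x$, and $r-1/2$ is odd. Hence $\psi(-x)=-\psi(x)$. For $\beta\in\{\beta_1,\dots,\beta_k,\pi_0\}$, it follows that
$$
G_\beta(\theta)=F(\beta)\,G_\beta^{\rm score}(\theta),\qquad F(\beta)=\mathbb E_\beta[\gamma^{t_0}\xi],
$$
where $G_\beta^{\rm score}$ is the replay DPG of the scoring wheel started at 1. Appendix C gives $G_{\pi_0}^{\rm score}(0)\asymp H\Lambda$. It remains to make every $F(\beta_j)$ zero while keeping $|F(\pi_0)|$ large.

*First example, for $\Delta_*>0$.* Let $e$ be the unit vector pointing to the point of the affine hull of $b_1,\dots,b_k$ nearest to the origin. Then $\langle e,b_j\rangle=\Delta_*$ for all $j$.

The waiting stage is another wheel with $\tau=H$, started at 1. With probability $\gamma$, it takes a wheel step with the scalar action $\langle e,a\rangle-\Delta_*$. With probability $1/H$, it exits from its current state $x$, choosing $\xi=\pm1$ with probabilities $(1\pm\mathrm{Im}\,x)/2$. If the mean rotation of a wheel step under $\beta$ is $\lambda$, then
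$$
F(\beta)=\frac\gamma H\,\mathrm{Im}\frac1{1-\gamma^2\lambda}.
$$
Under $\beta_j$, the scalar action is symmetric about zero. Thus $\lambda$ is real and $F(\beta_j)=0$. Under $\pi_0$, we have $\lambda=1-A-\mathrm iB_0\Delta_*$. Since $|1-\gamma^2\lambda|\asymp1/H$, this gives $|F(\pi_0)|\asymp HB_0\Delta_*\asymp\Lambda\Delta_*$.

*Second example, for $\sigma_a>0$.* Let $L=k+1$ and $y_j=(b_j)_1/\sigma_a$. Write
$$
z\prod_{j=1}^k(z-e^{\mathrm iy_j})=\sum_{l=1}^L\alpha_lz^l,\qquad g(y)=\mathrm{Re}\sum_{l=1}^L\alpha_l\,e^{(l^2-L^2)/2}e^{\mathrm ily}.
$$
The mean of $e^{\mathrm ily}$ under $\mathcal N(y_j,1)$ is $e^{-l^2/2}e^{\mathrm ily_j}$. Hence $g$ has mean zero under each $\mathcal N(y_j,1)$.

We have $\alpha_L=1$ and $\sum_l|\alpha_l|\le2^k$. The coefficients of $g$ with $l<L$ therefore have total modulus at most $2^ke^{-k-1/2}<1/2$. It follows that $g(0)\ge1/2$ and $|g^{(j)}|\le\frac32L^j$ for all $j\ge0$.

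Let the waiting stage be a single state that exits to $\xi=\pm1$ with probabilities
$$
\frac1{2H}\pm c\,(\sigma_a/L)^p\,g(a_1/\sigma_a).
$$
For small $c$, these are nonnegative because $H\sigma_a^p\le1$. The kernel is $p$-smooth by the scaling fact, applied to $y\mapsto g(y/L)$ with $h=\sigma_a/L$. Now
$$
F(\beta)=\frac{2c\gamma}{1-\gamma^2}\,(\sigma_a/L)^p\;\mathbb E_\beta\, g(a_1/\sigma_a).
$$
Hence $F(\beta_j)=0$ and $F(\pi_0)\asymp H(\sigma_a/k)^p$.

The better of the two examples gives (5). If $\Delta_*=\sigma_a=0$, any MDP with constant reward suffices.

Replacing $r$ by $1-r$ reverses $\nabla J$. It leaves the transitions, the policies and the identically zero functions $G_{\beta_j}$ unchanged. A merging rule thus returns the same estimate on both MDPs, and its error on one of them is at least $\|\nabla J\|$. $\square$

## Appendix E

This appendix proves Proposition 4.

**Proof:** *Upper bound.* If $\ell=H$, the claim follows from $\|\psi\|\le1+H$ and $\Lambda(1)=1$. Assume $\ell=\log(en/\kappa)$.

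For one trajectory generated by $\beta$, put
$$
X_t=\sum_{t'\ge t}\gamma^{t'}\,\Gamma v(s_{t'}),\qquad X=X_0.
$$
By (13) and Lemma 2(i), $\mathbb EX\le16$ from every starting state. For an integer $j\ge1$,
$$
X^j=\sum_t(X_t^j-X_{t+1}^j)\le j\sum_t\gamma^t\,\Gamma v(s_t)\,X_t^{j-1}.
$$
The Markov property and induction on $j$ give $\mathbb EX^j\le j!\,16^j$ from every starting state. Hence $\mathbb Ee^{X/32}\le2$.

Let $\bar X$ be the average of $X$ over the selected trajectories. Jensen's inequality gives
$$
e^{\mathbb E\bar X/32}\le\mathbb E\Big[\frac1\kappa\sum_{\text{all trajectories}}e^{X/32}\Big]\le\frac{2n}\kappa,
$$
so $\mathbb E\bar X\le32\ell$. Applying (11) with $t=H/\ell$, we obtain
$$
\|G^e\|\le H+CH\Lambda(H/\ell)\,(32\ell+\ell).
$$
The same bound holds for $\|\nabla J\|$, because $\mathbb EX\le8$ under $\pi$. The upper bound follows.

In both of the following examples, $\pi_\theta\equiv\theta$ and $\theta=0$.

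*Lower bound for $\ell<10^5$.* Here it suffices to obtain a bias of order $H\Lambda$. From the initial state, move with probability $u=1/12$ to state 1 of the scoring wheel. Otherwise move to an absorbing state with reward 1. Every absorbed trajectory has a higher return than every wheel trajectory, and it contributes zero to the gradient.

Put $\Psi=\gamma B_0/(2K)\asymp\Lambda$. By (14) and $K\le3/(2H)$,
$$
\nabla J=u\gamma\Psi/K\ge\tfrac23u\gamma\Psi H.
$$
A wheel trajectory contributes at most $\gamma\Psi H$. Since $n\ge2\kappa$, such a trajectory is selected only if the number $M$ of wheel trajectories is at least $(n+1)/2$. By Markov's inequality applied to $M(M-1)$, this has probability at most $4n(n-1)u^2/(n^2-1)\le u/3$. Therefore $G^e\le\frac13u\gamma\Psi H$, and $\nabla J-G^e\gtrsim H\Lambda$.

*Lower bound for $\ell\ge10^5$.* Put $\eta=\ell/(1000H)$, so that $\eta\le10^{-3}$ and $\eta H\ge100$. Use the wheel with $\tau=1/\eta$, started at 1, with reward $(1+\mathrm{Re}\,x)/2$. With probability $1-\eta$, the process takes a wheel step. With probability $\eta$, it exits to an absorbing state. That state has reward $1/2$ with probability $(1+\mathrm{Im}\,x)/2$, and reward 0 otherwise.

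Let $K'=1-\gamma(1-\eta)(1-A)$, so that $\eta\le K'\le3\eta$. On the wheel, the Bellman equation gives
$$
V(x)=\text{const}+\frac1{K'}\Big(\frac{\mathrm{Re}\,x}2+\frac{\gamma\eta H\,\mathrm{Im}\,x}4\Big).
$$
Consequently,
$$
\psi(x)=\Psi'\Big(\mathrm{Re}\,x-\frac{2\,\mathrm{Im}\,x}{\gamma\eta H}\Big),\qquad \Psi'=\frac{\gamma^2(1-\eta)B_0\eta H}{4K'}\asymp HB_0\asymp\ell\,\Lambda(H/\ell),
$$
and $\psi=0$ in the absorbing states. In particular, $\nabla J=\Psi'/K'\le0.01\,\Psi'H$.

Let $Y$ be the discounted sum of $\mathrm{Re}\,x_t$ over the times spent on the wheel. Every trajectory satisfies
$$
\text{return}\le\frac{H+Y}2,\qquad \sum_t\gamma^t\psi(s_t)\ge\Psi'(Y-0.04H). \tag{16}
$$

We next show that returns of at least $3H/4$ are sufficiently common. Let $t_1=\lceil4H\rceil\le5H$. Cover the first $t_1$ wheel steps by blocks of length $\lfloor1/(32\eta)\rfloor$. At most $320\eta H+1$ blocks are needed.

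The total rotation in one block has variance at most $1/32$. By Kolmogorov's inequality, all partial rotations in the block have absolute value at most $1/4$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ this happens and the total rotation is either zero or of a prescribed sign.

In each block, prescribe the sign opposite to that of the current angle. If all blocks succeed, the angle lies in $[-1/4,1/4]$ at the end of each block, and in $[-1/2,1/2]$ throughout. If there is also no exit in the first $t_1$ steps, the return is at least
$$
\frac{1+\cos(1/2)}2\,(1-e^{-4})H>\frac{3H}4.
$$
The exit time is independent of the rotations, so this event has probability at least
$$
(1-\eta)^{5H}\,4^{-320\eta H-1}\ge e^{-500\eta H}=e^{-\ell/2}.
$$

The number of trajectories with return at least $3H/4$ is thus binomial with mean at least $ne^{-\ell/2}\ge\kappa e^{\ell/2-1}\ge40\kappa$. By Chebyshev's inequality, it is at least $\kappa$ with probability at least $0.9$. On that event, (16) shows that every selected trajectory has $Y\ge H/2$. In all cases $Y\ge-H$. Therefore
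$$
G^e-\nabla J\ge\Psi'H\,(0.45-0.1-0.04-0.01)\gtrsim H\ell\,\Lambda(H/\ell),
$$
which completes the proof of Proposition 4. $\square$
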